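\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Learning in Markets, Simplified: Geometric Means Give\\ Convergence and a M\"obius Map Gives Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit two learning rules for firms in a production economy. Cheung, Leonardos and Piliouras showed that Proportional Response (PR) converges to the set of equilibria of every quasi-linear Fisher market. We give a short, self-contained proof of this theorem. Multiplying the updates over time and applying $\ln x\le x-1$ once shows that a nonnegative gap, which vanishes only at equilibria, has a finite sum along the trajectory. The proof needs no mirror descent, Kullback--Leibler potential or duality theorem, and it yields the existence of an equilibrium instead of assuming it. We also prove their companion theorem, that Gradient Ascent (GA) in Cournot competition is Li--Yorke chaotic, for any number $n\ge2$ of firms and the entire stated range of step-sizes. Here a M\"obius map of order three replaces the computer algebra.
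\end{abstract}

\section{Introduction}\label{sec:intro}

A miner who divides computing power among blockchains, or a worker who divides effort among crowdsourcing contests, must repeatedly decide how much to invest and where. If such a firm accounts for its own effect on prices, it plays a Cournot competition, or equivalently a Tullock contest. If it takes prices as given, it is a buyer in a Fisher market. Its utility is then quasi-linear, because money that is not invested keeps its value.

Cheung, Leonardos and Piliouras~\cite{CLP} found that learning behaves very differently in these two models. Price-taking firms that follow their Proportional Response protocol, \textsf{PR-QLIN}, approach the market equilibria from every positive starting point. Strategic firms that follow Gradient Ascent can be chaotic. Both update rules fit on one line, and we look for explanations that are nearly as short.

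\paragraph{Our contribution.}
Our main contribution is a simpler proof of the convergence theorem. The proof in~\cite{CLP} derives a Shmyrev-type convex program by duality and matches its optima with equilibria. It then bounds the curvature of the objective by a Kullback--Leibler (KL) divergence, recognizes \textsf{PR-QLIN} as mirror descent, and invokes a general convergence theorem for that method.

We use two observations instead. First, the fraction of its revenue that a firm reinvests minimizes an explicit function of one variable. This gives a nonnegative \emph{gap}, which vanishes only at equilibria. Second, market shares are updated multiplicatively and never exceed one. This bounds the product of the prices of a good over time from below, in terms of the geometric means of the reinvested fractions. It follows that the gaps of all rounds have a finite sum, so they tend to zero. The argument cites no other result.

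We also simplify the proof of the chaos theorem. The argument written out in~\cite{CLP} treats two firms and part of the stated range of step-sizes, and it evaluates iterates up to the fifth by software. We obtain a cycle of period three in all cases from one rational identity. As in~\cite{CLP}, the theorem of Li and Yorke~\cite{LY} then gives chaos.

\paragraph{Other Related Work.}
PR originates with Wu and Zhang~\cite{WZ}. The closest convergence proofs follow two routes. The mirror descent route is due to Birnbaum, Devanur and Xiao~\cite{BDX}. It is taken in~\cite{CLP}, and by Gao and Kroer~\cite{GK} for a different quasi-linear update. The more direct route, due to Zhang~\cite{Zhang} and developed in~\cite{BDR,LT,CCT}, shows that the KL divergence between an equilibrium spending and the current spending decreases. Those papers treat other classes of utilities. Their method starts from the existence of an equilibrium and needs an inequality expressing its optimality, which for linear Fisher markets comes from the Eisenberg--Gale program~\cite{EG}. Our proof needs neither input and does not track a divergence.

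Several of our ingredients are known. The function $D$ below is the dual program for quasi-linear markets in Cole et al.~\cite{Cole}, with the prices eliminated. That program is also the starting point of~\cite{CLP}; we borrow only its formula. The reinvested fractions play the role of the pacing multipliers of~\cite{Con}. Averaging the best responses to a multiplicative update is the idea behind Freund and Schapire's proof of the minimax theorem~\cite{FS}. Telescoping such an update is familiar from portfolio selection~\cite{Cover}, and Zhao's direct analysis of the multiplicative gradient method~\cite{Zhao} is similar in spirit. We have not found this combination applied to \textsf{PR-QLIN}.

The GA map also arises as t\^atonnement in a Cobb--Douglas economy. In terms of the normalized step-size $c$ of Section~\ref{sec:results}, Uchiyama~\cite{Uch} obtains cycles of odd period for $25/9<c<4$ from a criterion for unimodal maps. He studies period three numerically and finds it from $c=3.01$ on. Our exact calculation shows that it is already present at $c=3$, where his numerical test reports none. Up to an affine change of variable, our M\"obius map is the one that permutes the roots of Shanks's simplest cubics~\cite{Shanks}.

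\paragraph{Paper Outline.}
Section~\ref{sec:model} sets up the models and Section~\ref{sec:results} states the two theorems. Sections~\ref{sec:PR} and~\ref{sec:GA} deduce each theorem from two lemmas, whose short proofs are in Appendices~\ref{app:PR} and~\ref{app:GA}.

\section{Models and Definitions}\label{sec:model}

Firms are indexed by $i\in\{1,\dots,n\}$ and goods by $j\in\{1,\dots,m\}$.

\paragraph{Fisher Market.}
There is one unit of each good. Firm $i$ has budget $K_i>0$ and valuations $v_{ij}\ge0$. We assume that each good has positive value to some firm, since otherwise the protocol below would divide by zero. At prices $p_j>0$, firm $i$ chooses spendings $b_{ij}\ge0$ with $\sum_j b_{ij}\le K_i$ and obtains the quasi-linear utility
\[
u_i(b_i\mid p)=\sum_j\Big(\frac{v_{ij}}{p_j}-1\Big)b_{ij}.
\]

\begin{definition}[Market equilibrium]
A vector $b=(b_{ij})$ is a \emph{market equilibrium spending} if the prices $p_j=\sum_i b_{ij}$ are positive and, with these prices held fixed, each $b_i$ is an optimal choice of firm $i$.
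\end{definition}

\paragraph{Cournot Competition.}
Here $n\ge2$ firms produce quantities $x_i>0$ of a single good at marginal cost $\alpha>0$. Firm $i$ earns $x_i/\sum_k x_k-\alpha x_i$.

\section{Our Main Results}\label{sec:results}

Both theorems are from~\cite{CLP}; our contribution is their proofs.

\paragraph{Proportional Response.}
Given the spendings $b^t$ of round $t$, the prices are $p_j^t=\sum_i b_{ij}^t$ and the market shares are $y_{ij}^t=b_{ij}^t/p_j^t$. The shares lie in the compact set $Y=\{y\ge0:\sum_i y_{ij}=1\text{ for all }j\}$. For $y\in Y$, let
\[
S_i(y)=\sum_j v_{ij}y_{ij},\qquad
\theta_i(y)=\frac{K_i}{\max\{K_i,S_i(y)\}},\qquad
B_{ij}(y)=\theta_i(y)\,v_{ij}\,y_{ij}.
\]
The protocol \textsf{PR-QLIN} is
\begin{equation}\label{eq:PR}
b^{t+1}=B(y^t).
\end{equation}
In words, firm $i$ puts the fraction $\theta_i$ of its revenue from each good back into that good. It never exceeds its budget, and it spends exactly $K_i$ whenever $\theta_i<1$. If all $b^0_{ij}$ are positive, then by induction $b_{ij}^t>0$ whenever $v_{ij}>0$. Hence prices stay positive and the protocol is well defined.

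\begin{theorem}\label{thm:PR}
Every quasi-linear Fisher market has a market equilibrium spending. From any positive starting point $b^0$, the iterates $b^t$ of \textup{\textsf{PR-QLIN}} converge to the set of these spendings.
\end{theorem}

\paragraph{Gradient Ascent and Li--Yorke Chaos.}
Cournot firms that start with equal outputs and run GA with step-size $\eta$ keep equal outputs. Their common output evolves under the map
\begin{equation}\label{eq:GA}
f(x)=x+\eta\Big(\frac{n-1}{n^2x}-\alpha\Big),\qquad x>0.
\end{equation}
We write $c=\eta\alpha^2n^2/(n-1)$ and use the same notion of chaos as~\cite{CLP}.

\begin{definition}[Li--Yorke chaos]\label{def:LY}
A continuous map $f$ from a compact set $X\subset\mathbb R$ to itself is \emph{Li--Yorke chaotic} if it has points of every least period $k\ge1$ and an uncountable \emph{scrambled} set. A set is scrambled if any two distinct points $x,x'$ in it satisfy
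\[
\liminf_{t\to\infty}|f^t(x)-f^t(x')|=0<\limsup_{t\to\infty}|f^t(x)-f^t(x')|.
\]
\end{definition}

\begin{theorem}\label{thm:GA}
Let $n\ge2$, $\alpha>0$ and $\eta\ge3(n-1)/(n^2\alpha^2)$, that is, $c\ge3$. Then the map~\eqref{eq:GA} is Li--Yorke chaotic on a compact invariant set $X\subset(0,\infty)$.
\end{theorem}

\begin{remark}
For $3\le c<4$, the set $X$ can be taken to be an interval. For $c\ge4$ this is impossible, so it matters that Definition~\ref{def:LY} allows any compact set. See the end of Appendix~\ref{app:GA}.
\end{remark}

\section{Proportional Response Dynamics}\label{sec:PR}

The proof of Theorem~\ref{thm:PR} has two steps. We define a gap whose zeros give equilibria, and then show that it is summable along the dynamics.

\paragraph{The Gap.}
For $\lambda\in(0,1]^n$ and $y\in Y$, put $q_j(\lambda)=\max_i\lambda_iv_{ij}>0$ and
\[
L(\lambda,y)=\sum_i\big(\lambda_iS_i(y)-K_i\ln\lambda_i\big),\qquad
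D(\lambda)=\sum_jq_j(\lambda)-\sum_iK_i\ln\lambda_i .
\]
Then
\begin{equation}\label{eq:sandwich}
L(\theta(y),y)\ \le\ L(\lambda,y)\ \le\ D(\lambda).
\end{equation}
The first inequality is strict unless $\lambda=\theta(y)$. Indeed, $\partial L/\partial\lambda_i=S_i(y)-K_i/\lambda_i$ is negative for $\lambda_i<\theta_i(y)$ and positive for $\theta_i(y)<\lambda_i\le1$. The second inequality holds because
\[
D(\lambda)-L(\lambda,y)=\sum_{i,j}\big(q_j(\lambda)-\lambda_iv_{ij}\big)y_{ij}.
\]
It is strict unless $\lambda_iv_{ij}=q_j(\lambda)$ whenever $y_{ij}>0$.

The function $D$ is continuous and tends to infinity when any $\lambda_i$ tends to zero, so it has a minimizer $\lambda^*\in(0,1]^n$. We define the \emph{gap} by
\[
g(y)=D(\lambda^*)-L(\theta(y),y).
\]
It is continuous on $Y$, and nonnegative by~\eqref{eq:sandwich}. The two equality conditions above give our first lemma.

\begin{lemma}\label{lem:zero}
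If $g(y)=0$, then $B(y)$ is a market equilibrium spending.
\end{lemma}

\paragraph{From Geometric Means to Convergence.}
Write $\theta^t=\theta(y^t)$. In terms of shares, \eqref{eq:PR} reads
\begin{equation}\label{eq:shares}
p_j^{t+1}\,y_{ij}^{t+1}=\theta_i^t\,v_{ij}\,y_{ij}^t .
\end{equation}
When we multiply these equations over $t$, the shares telescope. Evaluating $D$ at the geometric mean of the vectors $\theta^t$ then gives the second lemma.

\begin{lemma}\label{lem:sum}
We have $\sum_{t\ge0}g(y^t)\le C$, where $C=\sum_j\max_i\{v_{ij}\ln(1/y_{ij}^0)\}<\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:PR}]
By Lemma~\ref{lem:sum}, $g(y^t)\to0$. Every subsequence of $(y^t)$ has a further subsequence that converges to some $y\in Y$, and $g(y)=0$ by continuity. Along this further subsequence, $b^{t+1}=B(y^t)$ converges to $B(y)$, which is a market equilibrium spending by Lemma~\ref{lem:zero}. So the set of these spendings is nonempty, and the distance from $b^t$ to it tends to zero.
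\end{proof}

\section{Gradient Ascent Dynamics}\label{sec:GA}

The key to Theorem~\ref{thm:GA} is the choice of scale. For $c\ge3$, let $s=c+\sqrt{c^2-3c}$, so that $s\ge3$ and $s^2/c=2s-3$. The substitution $x=(\eta\alpha/s)z$ turns $f$ into
\begin{equation}\label{eq:h}
h(z)=z-s+\frac{s^2}{cz}=z-s+\frac{2s-3}{z}.
\end{equation}
At this scale, $h$ shares an orbit with the M\"obius map $\mu(z)=2-1/(z-1)$, whose third iterate is the identity.

\begin{lemma}\label{lem:cycle}
For every $s\ge3$, the map $h$ has a cycle of least period three in $(0,\infty)$.
\end{lemma}

We use the theorem of Li and Yorke~\cite{LY} in this form: \emph{a continuous map from a compact interval to itself that has a point of least period three is Li--Yorke chaotic.} The standard device of truncating a map lets us apply it without constructing an invariant interval.

\begin{lemma}\label{lem:clip}
A continuous map $f:(0,\infty)\to\mathbb R$ with a cycle of least period three is Li--Yorke chaotic on some compact invariant set $X\subset(0,\infty)$.
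\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:GA}]
Multiply the cycle of Lemma~\ref{lem:cycle} by $\eta\alpha/s$ to obtain a cycle of $f$, and apply Lemma~\ref{lem:clip}.
\end{proof}

\section{Conclusions}\label{sec:concl}

Both sides of the contrast found in~\cite{CLP} can be read off the update rules. PR converges because no market share can exceed one, which limits the total gap that the market can accumulate. GA is chaotic because, once $c\ge3$, a rescaling of it follows an orbit of a fixed map of order three.

\appendix

\section{Missing Proofs in Section~\ref{sec:PR}}\label{app:PR}

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
Let $p_j=q_j(\lambda^*)>0$. Since $g(y)=0$, both inequalities in~\eqref{eq:sandwich} are tight at $\lambda^*$. Thus $\theta(y)=\lambda^*$, and $\lambda_i^*v_{ij}=p_j$ whenever $y_{ij}>0$. It follows that $B_{ij}(y)=p_jy_{ij}$, so $\sum_iB_{ij}(y)=p_j$.

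Every feasible choice $b_i$ of firm $i$ satisfies
\[
u_i(b_i\mid p)\ \le\ \Big(\frac1{\lambda_i^*}-1\Big)\sum_jb_{ij}\ \le\ \Big(\frac1{\lambda_i^*}-1\Big)K_i ,
\]
because $\lambda_i^*v_{ij}\le p_j$ and $\lambda_i^*\le1$. The feasible choice $B_i(y)$ makes the first inequality tight, since it spends only on goods with $\lambda_i^*v_{ij}=p_j$. It makes the second tight, since it spends all of $K_i$ unless $\lambda_i^*=\theta_i(y)=1$. So it is optimal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Fix $T\ge1$ and let $t$ range over $0,\dots,T-1$. Put $\lambda_i=(\prod_t\theta_i^t)^{1/T}\in(0,1]$ and $q_j=q_j(\lambda)$. By~\eqref{eq:PR},
\[
L(\theta^t,y^t)=\sum_jp_j^{t+1}-\sum_iK_i\ln\theta_i^t .
\]
Since $D(\lambda^*)\le D(\lambda)$ and $T\ln\lambda_i=\sum_t\ln\theta_i^t$, we get
\begin{equation}\label{eq:cancel}
\sum_tg(y^t)\ \le\ \sum_t\big(D(\lambda)-L(\theta^t,y^t)\big)\ =\ \sum_j\sum_t\big(q_j-p_j^{t+1}\big).
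\end{equation}
For each good $j$, choose a firm $i$ with $q_j=\lambda_iv_{ij}$. Then $v_{ij}>0$, so every $y_{ij}^t$ is positive. Multiplying~\eqref{eq:shares} over $t$ gives
\[
\prod_t\frac{q_j}{p_j^{t+1}}=\prod_t\frac{\theta_i^tv_{ij}}{p_j^{t+1}}=\frac{y_{ij}^T}{y_{ij}^0}\le\frac1{y_{ij}^0}.
\]
Now $1-x\le\ln(1/x)$, applied to $x=p_j^{t+1}/q_j$, yields
\[
\sum_t\big(q_j-p_j^{t+1}\big)\ \le\ q_j\sum_t\ln\frac{q_j}{p_j^{t+1}}\ \le\ q_j\ln\frac1{y_{ij}^0}\ \le\ v_{ij}\ln\frac1{y_{ij}^0}.
\]
So the right side of~\eqref{eq:cancel} is at most $C$, for every $T$.
\end{proof}

\begin{remark}[A rate; not needed for Theorem~\ref{thm:PR}]
Mirror descent also gives an $O(1/t)$ bound on the error in its objective. The analogous bound here is $g(y^t)\le C/(t+1)$, which follows from Lemma~\ref{lem:sum} because the gap never increases. To see this, let $\theta,y$ refer to round $t$, let primes refer to round $t+1$, and sum over pairs $(i,j)$ with $v_{ij}>0$. Using $x-1\ge\ln x$,
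\begin{align*}
g(y)-g(y')&=\sum_{i,j}b'_{ij}\Big(\frac{\theta'_iy'_{ij}}{\theta_iy_{ij}}-1\Big)-\sum_iK_i\ln\frac{\theta'_i}{\theta_i}\\
&\ge\sum_{i,j}b'_{ij}\ln\frac{y'_{ij}}{y_{ij}}+\sum_i\Big(K_i-\sum_jb'_{ij}\Big)\ln\frac{\theta_i}{\theta'_i}.
\end{align*}
In the last line, the first sum is at least $\sum_{i,j}p'_j(y'_{ij}-y_{ij})\ge0$. Each term of the second is nonnegative, because a firm with unspent budget has $\theta_i=1\ge\theta'_i$.
\end{remark}

\section{Missing Proofs in Section~\ref{sec:GA}}\label{app:GA}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
On $\mathbb R\setminus\{1,2\}$, the iterates of $\mu$ are
\[
\mu(z)=2-\frac1{z-1},\qquad \mu^2(z)=1-\frac1{z-2},\qquad \mu^3(z)=z.
\]
Therefore the function
\[
\sigma(z)=z+\mu(z)+\mu^2(z)-3=z-\frac1{z-1}-\frac1{z-2}
\]
is constant on each orbit of $\mu$. If $z\ne0$ and $\sigma(z)=s$, then~\eqref{eq:h} gives
\[
z\,h(z)=z^2-3-(z-2)\sigma(z)=2z-2+\frac{z-2}{z-1}=2z-\frac{z}{z-1}=z\,\mu(z),
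\]
so $h(z)=\mu(z)$.

The function $\sigma$ is continuous on $[3,\infty)$, equals $3/2$ at $3$, and tends to infinity. Hence $\sigma(z)=s$ for some $z>3$. For this $z$ we have $0<\mu^2(z)<1<\mu(z)<2<z$, and $h$ agrees with $\mu$ at all three points $z,\mu(z),\mu^2(z)$. They form the required cycle.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Let $O$ be the cycle, with smallest point $\ell$ and largest point $r$. The set $X$ of points whose entire $f$-orbit lies in $[\ell,r]$ is compact and invariant. Define a continuous map from $[\ell,r]$ to itself by
\[
F(x)=\min\{r,\max\{\ell,f(x)\}\}.
\]
It has the cycle $O$, so it is Li--Yorke chaotic by~\cite{LY}.

If $F(x)\ne f(x)$, then $F(x)\in\{\ell,r\}\subset O$. Hence every $F$-orbit that avoids $O$ is an $f$-orbit in $X$. A periodic orbit of $F$ either equals $O$ or avoids it, so $f$ has points of every least period in $X$.

Let $\Sigma$ be an uncountable scrambled set of $F$. Orbits of distinct points of $\Sigma$ never merge, so each $F^t$ is injective on $\Sigma$. Thus only countably many points of $\Sigma$ ever reach $O$. The remaining points form an uncountable scrambled set of $f$ in $X$.
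\end{proof}

\begin{remark}[Invariant intervals]
The map~\eqref{eq:GA} is convex, with minimum value $a=\eta\alpha(2/\sqrt c-1)$. If $3\le c<4$, then $0<a\le\ell$. Put $U=\max\{r,f(a)\}$. The function $f(x)-x$ is decreasing and is negative at $r$, so $f(U)<U$. By convexity, $[a,U]$ is invariant. It contains $X$, so $f$ is Li--Yorke chaotic on it. If $c\ge4$, then $a\le0$, so an invariant interval in $(0,\infty)$ cannot contain the minimizer of $f$. On such an interval $f$ is monotone and has no cycle of period three.
\end{remark}

\end{document}
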